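# A sharp threshold for the optimality of the Support Vector Machine under non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the dimension $N$ and the sample size $M$ grow with $M/N\to\alpha$. Huang (2017) found that the Support Vector Machine (SVM) does best at a small tuning parameter, and that its limiting angle depends on the noise only through its variance. We ask whether any method that commutes with rotations can do better when the noise is not Gaussian. For a two-class location model whose noise is log-concave and has a Gaussian component, the answer changes at a critical ratio $\alpha_c\in(0,\infty)$, which we determine exactly. Below $\alpha_c$ no such method beats the SVM, whatever its computational cost. Above $\alpha_c$ the best attainable angle is strictly smaller, and it jumps at the threshold. The threshold comes from our main result, an explicit formula for the relative entropy between the Gram matrix of independent log-concave entries and the Wishart law. This rigorously solves a matrix factorization model whose rank is proportional to the dimension and whose prior is not rotation invariant.

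**Keywords:** Gram matrix, Matrix factorization, Phase transition, Support Vector Machine

## 1. Introduction

The quality of a linear classifier can be measured by the angle $\theta$ between its normal vector and the direction separating the class means. Huang (2017) computed the limit of this angle for the SVM by the replica method. For signal size $\mu$ and unit noise variance, the best value is reached as the tuning parameter $\tau$ tends to zero, and is
$$\cos\theta=\rho_c=\sqrt{\frac{\alpha\mu^2}{1+\alpha\mu^2}}.\tag{1}$$
The noise coordinates in that work are independent, with an essentially arbitrary common law. Huang and Yang (2019) treated other margin losses. For isotropic Gaussian noise, (1) cannot be improved (Mignacco et al., 2020).

For other noise laws, a method that uses the coordinate axes can gain by applying the score function to each entry, as in spiked matrix models (Perry et al., 2018). However, the SVM, distance weighted discrimination, regularized discriminant analysis and principal component methods all commute with rotations, even when tuned by cross validation. Such methods are known to be poor at exploiting sparse signals (Ng, 2004; Ghosh et al., 2026). Whether they can exploit non-Gaussian noise is a different question. They see the sample only through its Gram matrix, so the answer depends on how much that matrix remembers about the law of the entries.

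Bubeck and Ganguly (2018) showed that log-concave entries are forgotten when $N\gg M^3$, up to logarithms. When $M\asymp N$, the problem is a matrix factorization of extensive rank. Kabashima et al. (2016) proposed a replica solution of such problems, and Maillard et al. (2022) showed that it omits terms of leading order. For symmetric factorization with a prior that is not rotation invariant, Barbier et al. (2024) proved a formula when the rank grows slowly. At extensive rank, Barbier et al. (2025) gave numerical and mean-field evidence of a first-order transition out of a universal phase. To our knowledge, no formula valid on both sides of such a transition had been proved.

We prove one for noiseless Gram matrices, for every log-concave law and every $\alpha$. It determines exactly when (1) is optimal among rotation-equivariant methods.

The proof replaces the non-Gaussian samples, one at a time, by Gaussian samples that come with a noisy hint of their unrotated coordinates. The replacement follows the spirit of adaptive interpolation (Barbier and Macris, 2019), and the form of the answer agrees with the additivity principle of Reeves (2017). We also borrow the use of weak side information (Montanari, 2008) and higher-order Stein kernels (Fathi, 2021). Lemma 6 is related to the spectral universality results of Dudeja et al. (2024). The main new tool is Lemma 4(c), which shows that a stable posterior cannot develop structure tied to particular coordinates.

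Section 2 states the results, Section 3 checks the formula in two limits, and Section 4 concludes. The proofs are in the appendices.

## 2. Method

**Assumption 1** *The data are $\mathbf x_i=y_i\boldsymbol\mu+\boldsymbol\epsilon_i\in\mathbb R^N$, $i\le M$. The labels $y_i$ are fair signs, and $\boldsymbol\mu\sim N(0,\mu^2I/N)$ with $\mu>0$. The entries $\epsilon_{ij}$ have a log-concave density $f$ with mean $0$ and variance $1$. All these variables are independent, and $M/N\to\alpha\in(0,\infty)$.*

Thus the signal has a uniformly random direction, and its length tends to $\mu$. Uniform, Laplace, logistic and centered exponential noise are all allowed.

The noise law enters the answer through one function. Let $f_q$ be the law of $\sqrt q\,\epsilon+\sqrt{1-q}\,z$, where $\epsilon\sim f$ and $z\sim N(0,1)$ are independent. Writing $D$ for relative entropy, put
$$d(q)=D(f_q\,\|\,N(0,1)),\qquad c(\beta)=\max_{0\le q\le1}\Big\{-\tfrac12\log(1-\beta q)-d(q)\Big\},\quad 0\le\beta<1.$$

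The second ingredient does not depend on $f$. Let $E,U$ be $M\times N$ standard Gaussian matrices whose pairs $(E_{ij},U_{ij})$ are independent with correlation $\sqrt\beta$. Let $\nu_{\alpha,\beta}$ be the limiting singular value distribution of $\frac{\sqrt\beta}{1-\beta}E^TU/N$. It exists by asymptotic freeness. For a compactly supported law $\nu$ on $[0,\infty)$ write $a=\sqrt{h^2+\gamma}$, $a'=\sqrt{h'^2+\gamma}$ and
$$B_\gamma(\nu)=\int a\,\nu(dh)-\frac14\iint\log(a+a')\,\nu(dh)\nu(dh')-\frac\gamma2-\frac38.$$
Let $B(\nu)$ be the value at $\gamma(\nu)=\inf\{\gamma>0:\int a^{-1}d\nu\le2\}$, and define
$$G_\alpha(\beta)=-\frac12\log(1-\beta)-\frac\beta{1-\beta}+\frac1\alpha B(\nu_{\alpha,\beta}).$$

**Theorem 1** *Under Assumption 1, let $P_N$ be the law of the Gram matrix $(\boldsymbol\epsilon_i^T\boldsymbol\epsilon_k)_{i,k\le M}$, and let $Q_N$ be its law for Gaussian entries. Then*
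$$\lim_{N\to\infty}\frac{D(P_N\|Q_N)}{MN}=F(\alpha):=\sup_{0\le\beta<1}\{G_\alpha(\beta)-c(\beta)\}.\tag{2}$$

The choice $\beta=0$ gives the value zero. We therefore define
$$\alpha_c=\inf\{\alpha:\ G_\alpha(\beta)>c(\beta)\text{ for some }\beta\}.\tag{3}$$
The remaining results require a Gaussian component in the noise, which may be arbitrarily small.

**Assumption 2** *We have $f=g_{q_0}$, where $0<q_0<1$ and $g$ is a non-Gaussian log-concave density with mean $0$ and variance $1$.*

**Theorem 2** *Under Assumptions 1 and 2, $0<\alpha_c<\infty$. The function $\alpha F(\alpha)$ is convex, vanishes on $(0,\alpha_c]$, and has a strictly positive right derivative at $\alpha_c$. If $\mathcal I$ is the Fisher information of $f$, then $\alpha_c<\alpha$ whenever $2\alpha\,d(1)>\log(1+\alpha(\mathcal I-1))$.*

Call a rule $\mathbf w$ *equivariant* if replacing every $\mathbf x_i$ by $O\mathbf x_i$, with $O$ orthogonal, replaces $\mathbf w$ by $O\mathbf w$. The rule may depend on $f$ and $\mu$. Let $\rho_N^*$ be the supremum of $E\cos\theta$ over equivariant rules, where $\theta$ is the angle between $\mathbf w$ and $\boldsymbol\mu$.

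For fixed data and small enough $\tau$, every point violates the SVM margin. The SVM direction is then $\sum_iy_i\mathbf x_i$, which attains (1) by the law of large numbers.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(a) If $\alpha<\alpha_c$, then $\rho_N^*\to\rho_c$. The SVM with small $\tau$ is asymptotically optimal among all equivariant rules.*

*(b) For every $\alpha_1>\alpha_c$ there is $\delta>0$ such that $\liminf\rho_N^*\ge\rho_c+\delta$ for all $\alpha\in(\alpha_c,\alpha_1]$.*

The threshold does not depend on the signal size. Since $\delta$ does not shrink as $\alpha\downarrow\alpha_c$, the best angle is discontinuous there.

## 3. Analytical Checks

The following calculations are not used in the proofs.

### 3.1 Weak hints

Lemma 3 identifies $MN\,G_\alpha(\beta)$, to leading order, with the mutual information between $U$ and $EE^T$. Expanding $B$ gives $G_\alpha(\beta)=\alpha\beta^2/4+O(\beta^3)$. This agrees with a direct count. The matrices $UU^T$ and $EE^T$ have about $M^2/2$ pairs of entries with correlation $\beta$, and each pair carries about $\beta^2/2$ nats.

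### 3.2 Many samples

Classical asymptotics apply as $\alpha\to\infty$. One sample with noise $f$ carries Fisher information $2(\mathcal I-1)$ about a rotation of two axes. One Gaussian sample with a hint of level $\beta$ carries $2\beta/(1-\beta)$. These agree at $\beta=1-1/\mathcal I$, which is the level that Lemma 1 assigns to $q=1$.

## 4. Conclusion

For $\alpha<\alpha_c$, the insensitivity of the SVM to the noise law costs nothing relative to any equivariant method. For $\alpha>\alpha_c$ it has a cost, and (3) locates the change.

We have not determined the best angle above $\alpha_c$, and our improved rule is not known to be computable in polynomial time. Our model also omits the covariance spikes allowed by Huang (2017). Log-concavity is used essentially in Lemma 6, and we do not know whether (2) holds without it.

## Appendix A. Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, $\mathsf h$ for differential entropy, and $z,z_1,\dots$ for fresh standard normal vectors. Constants $C$ may depend on fixed parameters but not on $N$. We use the Poincaré, log-Sobolev and transport inequalities for strongly log-concave measures (Bakry et al., 2014), and the I-MMSE identity (Guo et al., 2005).

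Let $O$ be Haar distributed on $O(N)$. We consider two kinds of observation, independent given $O$.

* An *$f$-row* is $v=O\epsilon$ with $\epsilon\sim f^{\otimes N}$.
* A *$\beta$-row* is $(v,u)$, where $v=O\epsilon$ with $\epsilon\sim N(0,I)$, and $u=\sqrt\beta\,\epsilon+\sqrt{1-\beta}\,z$ is a *hint* of level $\beta$.

Let $K(R\mid\mathcal P)$ be the expected relative entropy of the law of $R$ given $\mathcal P$ from the standard normal law. It obeys the chain rule. The Gram matrix is a maximal invariant under rotations, so $D(P_N\|Q_N)=K(M\ f\text{-rows})$.

Put $R^\eta=\sqrt{1-\eta}\,R+\sqrt\eta\,z$. If the rows $R$ are independent of $\mathcal P$ given $O$, then
$$I(O;R\mid\mathcal P)+K(R\mid\mathcal P)=K(R\mid O).\tag{4}$$
The right side is $Nd(1)$ per $f$-row and $-\frac N2\log(1-\beta)$ per $\beta$-row. Both terms on the left decrease when $R$ becomes $R^\eta$. Hence each decreases by at most $Ne(\eta)$ per row, where $e(\eta)\to0$ as $\eta\to0$, uniformly for $\beta$ bounded away from $1$.

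Let $w_t$ be a differentiable path of random vectors in $\mathbb R^n$, and let $p_t$ be the density of $w_t+\sqrt\eta z$. With $\psi_t=-\nabla\log p_t$,
$$\frac d{dt}\mathsf h(w_t+\sqrt\eta z)=E[\psi_t\cdot\dot w_t],\qquad E|\psi_t|^2\le n/\eta.\tag{5}$$
In particular (compare Polyanskiy and Wu, 2016),
$$|\mathsf h(w+\sqrt\eta z)-\mathsf h(w'+\sqrt\eta z)|^2\le n\,E|w-w'|^2/\eta.\tag{6}$$

**Lemma 1** *If $\mathcal I<\infty$ and $\bar\beta=1-1/\mathcal I$, then*
$$d(q)=\max_{0\le\beta\le\bar\beta}\{-\tfrac12\log(1-\beta q)-c(\beta)\}\qquad(0\le q\le1).$$
*For $q=1$ the maximum is attained at $\bar\beta$.*

*Proof.* The inequality $\ge$ is the definition of $c$. The entropy power of $\epsilon+\sqrt t z$ is concave in $t$ (Costa, 1985). Its perspective $e^{-2d(q)}$ is therefore concave, and it is nonincreasing. Its tangent at a point $q$ is a multiple of $q'\mapsto1-\beta q'$. For this $\beta$, the maximum defining $c(\beta)$ is attained at $q$, which gives equality. By concavity $\beta$ is nondecreasing in $q$. At $q=1$, de Bruijn's identity $2d'(1)=\mathcal I-1$ gives $\beta=\bar\beta$. ∎

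**Lemma 2** *Let a standard normal vector $\epsilon$ be split into $n$ blocks, with hints $u$ of levels $\beta_1,\dots,\beta_n\in[0,\bar\beta]$. Let $Y$ be independent of $u$ given $\epsilon$, and put $\Psi(\beta_1,\dots,\beta_n)=I(u;Y)$.*

*(a) The gain in $\Psi$ from raising a level does not decrease if other levels are raised or if $Y$ is made more informative.*

*(b) If $\Psi$ is symmetric, then $\Psi-\kappa\sum_kc(\beta_k)$ has a maximizer with all levels equal, for any $\kappa>0$.*

*Proof.* We have $\Psi=I(\epsilon;u)-I(\epsilon;u\mid Y)$, and the first term is additive over blocks. Raising a level amounts to observing a further hint $u'$ with independent noise. The quantity $I(\epsilon;u'\mid u,Y)$ decreases under the extra conditioning described in (a). This proves (a), so the objective in (b) is continuous and supermodular. Its maximizers form a compact set closed under coordinatewise maxima (Topkis, 1978). The largest maximizer is invariant under permutations. ∎

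## Appendix B. Gaussian rows

The function $B$ is the orthogonal version of the external field formula of Brézin and Gross (1980). We prove the case that we need.

**Lemma 3** *$K(M\ \beta\text{-rows})/(MN)\to G_\alpha(\beta)$, locally uniformly in $\beta\in[0,1)$.*

*Proof.* Put $\Phi(H)=N^{-2}\log\int e^{N\langle H,O\rangle}dO$. Writing out the likelihood ratio gives
$$\frac K{MN}=-\frac12\log(1-\beta)-\frac\beta{1-\beta}+\frac NME\Phi(H),\qquad H=\frac{\sqrt\beta}{(1-\beta)N}\sum_iv_iu_i^T.$$
We must show that $E\Phi(H)\to B(\nu_{\alpha,\beta})$. Let $(\mathcal L\Phi)_{ik}=\sum_j\partial^2\Phi/\partial H_{ij}\partial H_{kj}$. The posterior mean of $O$ is $\bar O=N\nabla\Phi$, and $OO^T=I$ gives $\bar O\bar O^T+\mathcal L\Phi=I$.

*An approximate solution.* Let $\sigma_\gamma=\int a^{-1}d\nu$. Differentiation gives $\partial_\gamma B_\gamma=-(\sigma_\gamma-2)^2/8$. Fix $\gamma_0\in(0,\frac14)$. With $\nu$ the singular value distribution of $H$, define
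$$\tilde\Phi(H)=B_{\gamma_0}(\nu)-\frac18\int_{\gamma_0}^{1/4}(\sigma_\gamma-2)_+^2\,d\gamma.$$
This equals $B_\gamma(\nu)$ at $\gamma=\max(\gamma_0,\gamma(\nu))$. It is Wasserstein continuous in $\nu$ and within $\gamma_0/2$ of $B(\nu)$. Because the integrand vanishes to second order at its endpoint, $\tilde\Phi$ is $C^2$, and its first two derivatives may be computed with $\gamma$ frozen.

By invariance take $H=\mathrm{diag}(h_i)$. Then $\tilde m:=N\nabla\tilde\Phi=\mathrm{diag}(m(h_i))$, where
$$m(h)=\frac ha\Big(1-\frac k2\Big),\qquad k=\int\frac{\nu(dh')}{a+a'}.$$
The matrix $\mathcal L\tilde\Phi$ is diagonal, with entries
$$\int\frac{hm(h)-h'm(h')}{h^2-h'^2}\,\nu(dh')+O(1/N),\qquad h=h_i.$$
Now $hm(h)=a-\gamma/a-ak/2+\gamma k/(2a)$. These four terms contribute
$$k,\qquad \frac{\gamma(\sigma_\gamma-k)}{a^2},\qquad-\frac{k^2}4,\qquad-\frac{\gamma(\sigma_\gamma^2-k^2)}{4a^2},$$
where the last two follow by symmetrizing the double integrals. Adding $m(h)^2$ gives $1-\gamma(1-\sigma_\gamma/2)^2/a^2\le1$. Thus $\tilde m\tilde m^T+\mathcal L\tilde\Phi\preceq(1+C/N)I$.

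*Monotonicity.* Let $dH_t=\Sigma O\,dt+N^{-1/2}\Sigma^{1/2}dZ_t$, where $Z$ is a matrix Brownian motion and $\Sigma\succeq0$ is known and independent of $O$. The posterior of $O$ stays proportional to $e^{N\langle H_t,O\rangle}$. Itô's formula gives
$$\frac d{dt}E(\Phi-\tilde\Phi)(H_t)\ge\frac1{2N}E|\Sigma^{1/2}(\bar O-\tilde m)|^2-\frac CN\ge-\frac CN.$$
Start at $H_0=0$, where $\Phi=\tilde\Phi=0$. Running with $\Sigma=N^{-1}\sum v_iv_i^T$ for time $\beta/(1-\beta)$ produces $H$. Then run with $\Sigma=I$ for a long time $T$.

*The endpoint.* Outside an event of exponentially small probability, the final singular values lie within $C\sqrt T$ of $T$. Hence
$$\tilde\Phi=\int h\,d\nu-\tfrac14\log(2T)-\tfrac38-\tfrac{\gamma_0}2+O(T^{-1/2}).$$
With $h_0=T-C\sqrt T$ we also have $\Phi\le\int h\,d\nu+\Phi(h_0I)-h_0$. Apply Weyl's integration formula and the Laplace principle for log-gases (Anderson et al., 2010), in the variables $x=2-2\cos(\text{eigenangle})$. They give
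$$\lim_N\Phi(h_0I)-h_0=\frac14\sup_\pi\Big\{\iint\log|x-x'|\,d\pi\,d\pi-2h_0\int x\,d\pi\Big\},$$
where $\pi$ ranges over laws on $[0,4]$. Over laws on $[0,\infty)$ the supremum is attained by a Marchenko–Pastur law and equals $-\log(2h_0)-\frac32$.

Letting $N\to\infty$ and then $T\to\infty$, we conclude that all limit points of $E(\Phi-\tilde\Phi)(H)$ lie in $[0,\gamma_0/2]$. Now let $\gamma_0\to0$. Uniformity holds because both terms on the left of (4) are nondecreasing in $\beta$ and their sum is continuous. ∎

The last observation shows that $G_\alpha(\beta)+\frac12\log(1-\beta)$ is nonincreasing. Also $c(\beta)\ge-\frac12\log(1-\beta)-d(1)$, with equality at $\bar\beta$. So when $\mathcal I<\infty$, the supremum in (2) is attained on $[0,\bar\beta]$.

## Appendix C. Stable posteriors

Until the end of Appendix E we assume that $f$ is *regular*: $V=-\log f$ satisfies $C^{-1}\le V''\le C$ and $|V'''|\le C$.

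A *past* is $\mathcal P=(\mathcal D,W_r)$. Here $\mathcal D$ consists of at most $M$ rows of either kind, with deterministic levels in $[0,\bar\beta]$, and $W_r=\sqrt{rN}\,O+Z$ with $Z$ a standard Gaussian matrix. Put
$$\bar O=E[O\mid\mathcal P],\qquad S=\bar O^T\bar O,\qquad m(r')=N^{-1}E|O-E[O\mid\mathcal D,W_{r'}]|^2.$$
The past is *$L$-stable* if $1/L\le r\le1$ and $|m(r')-m(r)|\le L|r'-r|$ for all $r'\ge0$. In Appendices C and D we fix $L$ and take an arbitrary sequence of $L$-stable pasts. The error terms are therefore uniform over such pasts.

Let $\omega$ collect the vectors $\epsilon$, the hint noises and $O^TZ$. It is independent of $O$ and strongly log-concave. Given $O$, the past is a $C$-Lipschitz function of $\omega$. By equivariance $S$ is a function of $\omega$ alone, and its law is invariant under conjugation by permutation matrices.

**Lemma 4** *(a) For any further observation $\mathcal T$,*
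$$E|E[O\mid\mathcal P,\mathcal T]-\bar O|^2\le2\sqrt{L\,I(O;\mathcal T\mid\mathcal P)}.$$

*(b) If two copies of $\omega$ are coupled with $E|\omega-\omega'|^2=o(N^2)$, then $E|S-S'|^2=o(N)$.*

*(c) Let $A=A(S)$ be an $N\times N$ matrix with $|A|^2\le CN$ and $|A(S)-A(S')|^2\le C\sqrt N\,|S-S'|$. For every $\delta>0$, the expected number of entries with $|A_{kj}-EA_{kj}|>\delta$ is $o(N)$.*

*Proof.* (a) Call the left side $\Delta$. Let $W'_s$ be an observation like $W_s$ with fresh noise. Then
$$I(O;W'_s\mid\mathcal P)-I(O;W'_s\mid\mathcal P,\mathcal T)=I(W_s';\mathcal T\mid\mathcal P)\le I(O;\mathcal T\mid\mathcal P).$$
By I-MMSE the first term is at least $\frac12N^2s(m(r)-Ls/2)$, and the second is at most $\frac12Ns(Nm(r)-\Delta)$. Hence $\Delta\le NLs/2+2I(O;\mathcal T\mid\mathcal P)/(Ns)$. Optimize over $s$.

(b) Build $\mathcal P$ and $\mathcal P'$ with the same $O$. Let $O_1=E[O\mid\mathcal P^\eta]$, $O_2=E[O\mid\mathcal P',\mathcal P^\eta]$ and
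$$\Delta_\eta=E|\bar O-O_1|^2=E|\bar O|^2-E|O_1|^2.$$
We have $I(O;\mathcal P^\eta\mid\mathcal P')\le E|\mathcal P-\mathcal P'|^2/(2\eta)=o(N^2)$. So (a) gives $E|O_2-\bar O'|^2=o(N)$. Consequently
$$E|O_2-O_1|^2=E|O_2|^2-E|O_1|^2=\Delta_\eta+o(N),$$
and $E|\bar O-\bar O'|^2\le4\Delta_\eta+o(N)$.

Let $m^\eta$ be the function $m$ for $\mathcal D^\eta$. By I-MMSE and (4),
$$\frac{N^2}2\int_0^\infty(m^\eta-m)\le I(O;\mathcal D)-I(O;\mathcal D^\eta)\le MNe(\eta).$$
Both functions are nonincreasing and $m^\eta\ge m$. With $r'=(1-\eta)r$ and $0<s\le r'$, this gives $m^\eta(r')\le m(r'-s)+Ce(\eta)/s$. Therefore
$$\Delta_\eta/N=m^\eta(r')-m(r)\le Ce(\eta)/s+L(s+\eta).$$
Let $\eta\to0$ and then $s\to0$.

(c) Let $\Pi(\omega)$ contain the signs of those entries of $A-EA$ that exceed $\delta$ in modulus, and zeros elsewhere. It has $O(N)$ nonzero entries, so its entropy is $O(N\log N)$.

Draw a copy $\Pi'$ independent of $\omega$. Given $\Pi'$, couple $\omega$ optimally to a vector $\omega'$ with the conditional law of $\omega$ given $\Pi(\omega)=\Pi'$. Unconditionally $\omega'$ has the law of $\omega$, and the transport inequality gives $E|\omega-\omega'|^2=O(N\log N)$. Independence and (b) now yield
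$$E\langle A(S')-EA,\Pi(\omega')\rangle=E\langle A(S')-A(S),\Pi'\rangle=o(N).$$
The left side is at least $\delta$ times the expected number in question. ∎

## Appendix D. Adding one row

Fix $\eta\in(0,1)$ and put $\bar O_\eta=\sqrt{1-\eta}\,\bar O$. Define the *linear channel*
$$w=\bar O_\eta\epsilon+(I-\bar O_\eta\bar O_\eta^T)^{1/2}z.\tag{7}$$

**Lemma 5** *For a new $f$-row $R$, $K(R^\eta\mid\mathcal P)=K(w\mid\mathcal P)+o(N)$, where $\epsilon\sim f^{\otimes N}$ in (7). For a new $\beta$-row, uniformly in $\beta\le\bar\beta$,*
$$K(R^\eta\mid\mathcal P)=-\tfrac12E\log\det(I-\beta(1-\eta)^2S)+o(N).$$

*Proof.* Write $\sqrt{1-\eta}\,R=A\xi$. For an $f$-row take $\xi=\epsilon$. For a $\beta$-row take $\xi=(u,z)$, using $v=O(\sqrt\beta u+\sqrt{1-\beta}z)$. In both cases $A$ and $AA^T$ are affine in $O$. Put
$$\bar A=E[A\mid\mathcal P],\qquad \tilde A=A-\bar A,\qquad\Gamma=E[\tilde A\tilde A^T\mid\mathcal P],$$
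$$w_t=(\bar A+\sqrt t\tilde A)\xi+\sqrt{1-t}\,\Gamma^{1/2}z_1+\sqrt{\eta/2}\,z_2.$$
The vector $w_t+\sqrt{\eta/2}\,z_3$ equals $R^\eta$ in law at $t=1$ and gives the stated expressions at $t=0$. Its second moment is constant. So it suffices to show that its entropy $\mathsf h_t$ given $\mathcal P$ changes by $o(N)$.

Let $\phi(w_t)$ be the average over $z_3$ of the score in (5). Gaussian integration by parts and Bessel's inequality give $E|\nabla\phi|^2+E|\nabla^2\phi|^2\le CN$.

There is a bounded function $\kappa$ such that, for smooth $\chi$,
$$E[\xi_j\chi(\xi_j)]=E\chi'(\xi_j)+E[\kappa(\xi_j)\chi''(\xi_j)].$$
For Gaussian $\xi$ take $\kappa=0$. For $f$ take $\kappa(x)=f(x)^{-1}\int_x^\infty(\kappa_1-1)f$, where $\kappa_1(x)=f(x)^{-1}\int_x^\infty sf(s)ds$. Both functions are bounded by strong log-concavity.

Let $a_j$ and $\tilde a_j$ be the columns of $\bar A+\sqrt t\tilde A$ and $\tilde A$. Integrating by parts in (5) gives
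$$2\sqrt t\,\frac{d\mathsf h_t}{dt}=E\langle\nabla\phi(w_t),\Xi\rangle+E\langle\nabla^2\phi(w_t),\Theta\rangle,$$
$$\Xi=\tilde A\bar A^T+\sqrt t(\tilde A\tilde A^T-\Gamma),\qquad\Theta=\sum_j\kappa(\xi_j)\,\tilde a_j\otimes a_j\otimes a_j.$$
We show that the conditional means of $\Xi$ and $\Theta$ given $(\mathcal P,w_t)$ have mean square $o(N)$, uniformly in $t$. Note that $I(O;w_t\mid\mathcal P)\le CN$. The matrix $\Xi$ is a bounded linear function of $O-\bar O$ with $\mathcal P$-measurable coefficients, so Lemma 4(a) handles it.

For $\Theta$ only $f$-rows matter. Let $(O',\xi')$ be a conditionally independent copy of $(O,\xi)$ given $(\mathcal P,w_t)$, and put $Q=(O-\bar O)^T(O'-\bar O)$. Since $\sum_{j,l}(a_j\cdot a_l')^2\le CN$, for each $\delta>0$ we have
$$E|E[\Theta\mid\mathcal P,w_t]|^2\le CE\sum_{j,l}|Q_{jl}|(a_j\cdot a'_l)^2\le C\delta N+CE\langle Q,\Pi\rangle.$$
Here $\Pi$ contains the signs of the entries of $Q$ that exceed $\delta$ in modulus. It has $O(N)$ nonzero entries. Hence $\mathcal T=(w_t,O',\Pi)$ satisfies $I(O;\mathcal T\mid\mathcal P)=O(N\log N)$. Finally,
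$$\langle Q,\Pi\rangle=\langle O-\bar O,(O'-\bar O)\Pi^T\rangle,$$
and the second factor is $\mathcal T$-measurable with norm $O(\sqrt N)$. Lemma 4(a) gives $E\langle Q,\Pi\rangle=o(N)$. Let $\delta\to0$. ∎

We next change the input of (7) one coordinate at a time. In a *configuration*, each $\epsilon_j$ either has law $f$ and no hint, or is standard normal with a hint of level $\beta_j\le\bar\beta$. A *probe* is a Gaussian coordinate of level zero. Put $\Lambda=K(w,u\mid\mathcal P)$.

**Lemma 6** *Fix $p>0$, and consider deterministic configurations with at least $pN$ probes. There is a deterministic $q\in[0,1]$, depending on $N$ and the configuration, with the following properties. Giving a probe the law $f$ raises $\Lambda$ by $d(q)+o(1)$. Giving it a hint of level $\beta\le\bar\beta$ raises $\Lambda$ by $-\frac12\log(1-\beta q)+o(1)$. The errors are uniform.*

*Proof.* *Step 1: dynamics.* The posterior density of $\epsilon$ given $(\mathcal P,w,u)$ is proportional to
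$$\exp\Big\{b\cdot x-\tfrac12x^TJx-\sum_lV_l(x_l)\Big\}.$$
Here $V_l$ is $V$ or $x^2/2$. With $S_\eta=(1-\eta)S$ and $\beta_l=0$ at the $f$-coordinates,
$$J=S_\eta(I-S_\eta)^{-1}+\mathrm{diag}\Big(\frac{\beta_l}{1-\beta_l}\Big),\qquad b=J\epsilon+J^{1/2}z.$$
Run the Langevin diffusion $X_t$ of this posterior from $X_0=\epsilon$. It is stationary, so given $S$ each $X_t$ has the prior law.

Let $U_{t,s}=\partial X_t/\partial X_s$ with $b$ held fixed, and put $U_t=U_{t,0}$. Then
$$\dot U_t=-\big(J+\mathrm{diag}\,V_l''(X_{t,l})\big)U_t,\qquad \|U_{t,s}\|_{\rm op}\le e^{-(t-s)/C}.$$
Let $\zeta$ consist of $\epsilon$, $z$ and the driving Brownian motion. Its law satisfies a log-Sobolev inequality, and $X_s$ is $C$-Lipschitz in $\zeta$ for $s\le t$, with the Cameron–Martin norm on paths. In Steps 1 and 2, $t$ is fixed.

Let $\mathcal J$ be the set of probes. Since $V_l'''=0$ on $\mathcal J$, Duhamel's formula gives
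$$|\nabla_\zeta U_t(k,j)|^2\le C\int_0^t\sum_{l\notin\mathcal J}U_{t,s}(k,l)^2U_s(l,j)^2\,ds.\tag{8}$$

Now run the dynamics for two matrices $S,S'$ with the same $\zeta$. We have
$$E|(J-J')X_s|^2=|J-J'|^2,\qquad |J^{1/2}-J'^{1/2}|^2\le\sqrt N|J-J'|,$$
the second by the Powers–Størmer inequality. Grönwall's lemma, applied first to $X-X'$ and then to $U-U'$, gives $E_\zeta|U_t-U'_t|^2\le C\sqrt N|S-S'|$. Thus Lemma 4(c) applies to $E_\zeta U_t$ and to the matrix with entries $\varsigma_{kj}=(E_\zeta U_t(k,j)^2)^{1/2}$.

*Step 2: small off-diagonal entries.* The probes are exchangeable and $\sum_j\varsigma_{kj}^2\le1$. So $E\varsigma_{kj}^2\le1/(pN-1)$ for $j\in\mathcal J$ and $k\ne j$. By Lemma 4(c), the expected number of such pairs with $\varsigma_{kj}>\delta'$ is $o(N)$ for each $\delta'>0$.

Summing (8) and using the log-Sobolev inequality gives
$$\sum_{k,j}E_\zeta\Big[U_t(k,j)^2\log\frac{U_t(k,j)^2}{\varsigma_{kj}^2}-U_t(k,j)^2+\varsigma_{kj}^2\Big]\le CN.$$
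The integrands are nonnegative. For $\delta'\ll\delta$, the expected number of pairs with $|U_t(k,j)|>\delta$ and $\varsigma_{kj}\le\delta'$ is therefore at most $CN/(\delta^2\log(\delta/\delta'))$. Let $N\to\infty$ and then $\delta'\to0$. By exchangeability, for any given probe $j$,
$$\max_{k\ne j}|U_t(k,j)|\to0\quad\text{in probability}.$$

*Step 3: the posterior of a probe.* By Step 2, (8) and the Poincaré inequality, $E\,\mathrm{Var}_\zeta U_t(j,j)\to0$. Lemma 4(c) and exchangeability then give $U_t(j,j)-EU_t(j,j)\to0$ in $L^1$.

Put $\vartheta=\int_0^\infty EU_t(j,j)dt$, and let $\hat\epsilon_j$ be the posterior mean. Let $\chi$ have bounded derivative and possibly depend on the observations. The semigroup formula for covariances gives
$$E[(\epsilon_j-\hat\epsilon_j)\chi(\epsilon_j)]=\int_0^\infty E[U_t(j,j)\chi'(\epsilon_j)]\,dt=\vartheta E\chi'(\epsilon_j)+o(1)\sup|\chi'|.$$
The posterior variance lies in $[1/(1+J_{jj}),1]$, by the Cramér–Rao and Poincaré inequalities. Passing to a subsequence, we may assume $\vartheta\to1-q\in(0,1]$.

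By Stein's lemma for normal approximation, the expected total variation distance between the posterior of $\epsilon_j$ and $N(\hat\epsilon_j,1-q)$ tends to zero. Since $\epsilon_j\sim N(0,1)$, characteristic functions show that $\hat\epsilon_j$ tends in law to $N(0,q)$. The posterior and its law therefore converge to those arising from the scalar observation $\sqrt q\,\epsilon_j+\sqrt{1-q}\,z$.

*Step 4: entropies.* We have
$$\Lambda=\tfrac N2\log(2\pi e)-\mathsf h(w\mid\epsilon_j,u,\mathcal P)-I(\epsilon_j;w\mid u,\mathcal P).\tag{9}$$
The middle term does not depend on the law of $\epsilon_j$.

Changing this law to $f$ reweights the joint distribution by a fixed integrable function of $\epsilon_j$. This preserves events of vanishing probability and the convergence in law of $(\epsilon_j,\hat\epsilon_j)$. The likelihood of $\epsilon_j$ is log-concave, so its convergence in Step 3 is locally uniform. The new posteriors are log-concave with variances bounded above and below, so their entropies are bounded and converge.

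Hence the last term of (9) tends to the mutual information of the scalar channel, for either input law. The difference of these two informations is $d(q)$.

A hint raises $\Lambda$ by $I(u_j;w\mid u_{-j},\mathcal P)$. By the same argument this tends to $-\frac12\log(1-\beta q)$. The sequence of configurations and levels was arbitrary, so the errors are uniform. ∎

**Lemma 7** *Uniformly over $L$-stable pasts,*
$$K(f\text{-row}\mid\mathcal P)=\max_{0\le\beta\le\bar\beta}\{K(\beta\text{-row}\mid\mathcal P)-Nc(\beta)\}+o(N).$$

*Proof.* Changing the type of one coordinate changes $\Lambda$ by at most $C$, by (9) and the formula for a hint. So we may reserve $\lceil pN\rceil$ probes at a cost of $O(pN)$.

Start with all other coordinates of law $f$, and replace them one at a time by hinted Gaussian coordinates, passing through the probe state. By Lemma 6, replacing coordinate $j$ with level $\beta_j$ lowers $\Lambda$ by
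$$d(q_j)+\tfrac12\log(1-\beta_jq_j)+o(1).$$
By Lemma 1 this is at least $-c(\beta_j)+o(1)$, with equality for a suitable deterministic $\beta_j$. Let $\Lambda_f$ be the value when every coordinate has law $f$. Letting $p\to0$ after $N\to\infty$, we obtain
$$\Lambda_f=\max_{\beta_1,\dots,\beta_N}\Big\{\Lambda(\beta_1,\dots,\beta_N)-\sum_jc(\beta_j)\Big\}+o(N).$$
For Gaussian input $\Lambda=I(u;w,\mathcal P)$, which is symmetric in the levels. By Lemma 2(b) they may be taken equal, and then $\Lambda=-\frac12E\log\det(I-\beta S_\eta)$. Apply Lemma 5, and let $\eta\to0$ using (4). ∎

## Appendix E. Proof of Theorem 1

Write $K_f$ for $K$ of $M$ $f$-rows, and $K(\beta_1,\dots,\beta_M)$ for $K$ of $M$ hinted rows. Conditioning on $W_r$ changes either quantity by at most $I(O;W_r)\le rN^2/2$.

Replace the rows one at a time. At step $t$, the past $\mathcal P_t(r)$ consists of $W_r$, rows of levels $\beta_1(r),\dots,\beta_{t-1}(r)$, and $M-t$ $f$-rows. By the chain rule,
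$$K_f-K(\beta_1,\dots,\beta_M)=\sum_{t=1}^M\big[K(f\text{-row}\mid\mathcal P_t)-K(\beta_t\text{-row}\mid\mathcal P_t)\big]+O(rN^2).\tag{10}$$
For the lower bound take every $\beta_t(r)$ equal to a fixed $\beta\le\bar\beta$. For the upper bound take $\beta_t(r)$ to be the largest maximizer of $K(\beta\text{-row}\mid\mathcal P_t(r))-Nc(\beta)$ on $[0,\bar\beta]$.

In both cases $\beta_t(r)$ is nondecreasing in $r$. For the second choice this follows by induction on $t$ from Lemma 2(a), since $K(\beta\text{-row}\mid\mathcal P)=I(u;v,\mathcal P)$. Hence the normalized mean square error $\hat m_t(r)$ of $O$ given $\mathcal P_t(r)$ is nonincreasing, with values in $[0,1]$.

If only $W_r$ is changed to $W_{r'}$, the error lies between $\hat m_t(r)$ and $\hat m_t(r')$. Apply the Hardy–Littlewood maximal inequality to the measure $-d\hat m_t$. It shows that $\mathcal P_t(r)$ is $L$-stable for all $r\in[0,1]$ outside a set of measure $C/L$.

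Average (10) over $r\in[0,r_0]$. Use Lemma 7 at stable points and the bound $CN$ on each summand elsewhere. Let $N\to\infty$, then $L\to\infty$, then $r_0\to0$. The two choices give
$$K(\beta,\dots,\beta)-MNc(\beta)-o(N^2)\le K_f\le\max_{\beta_1,\dots,\beta_M}\Big\{K(\beta_1,\dots,\beta_M)-N\sum_tc(\beta_t)\Big\}+o(N^2).$$
By Lemma 2(b) the maximum is attained at equal levels. Lemma 3 and the remark after it prove (2) for regular $f$.

For general log-concave $f$, multiply by $e^{-x^2/n}$, convolve with $N(0,1/n)$ and standardize. This gives regular densities converging to $f$ in the quadratic Wasserstein distance. Entropy is weakly continuous on the compact class of standardized log-concave laws. So the functions $d$ converge uniformly, and hence so do $c$ and the right side of (2). By (4) and (6), the left side converges uniformly in $N$. ∎

## Appendix F. Proof of Theorem 2

For rows of one kind, the increments $K(\text{row}\mid n\text{ rows})$ are nondecreasing in $n$. Hence $\alpha F(\alpha)$ and $\alpha G_\alpha(\beta)$ are convex in $\alpha$.

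*Finiteness.* The Gaussian capacity bound gives
$$I(O;M\ \beta\text{-rows})\le\frac{N^2}2\log\Big(1+\frac{M\beta}{N(1-\beta)}\Big).$$
By (4) and Lemma 1,
$$G_\alpha(\bar\beta)-c(\bar\beta)\ge d(1)-\frac1{2\alpha}\log(1+\alpha(\mathcal I-1)).$$
This proves the explicit bound, and shows that $\alpha_c<\infty$.

*Positivity.* Jensen's inequality and a Gaussian integral give
$$K(M\ \beta\text{-rows})\le\log\int\det(I-\beta O)^{-M}dO.$$
The function $\log\det(I-\beta O)$ is $\beta\sqrt N/(1-\beta)$-Lipschitz, and has mean $o(N)$ on each component of $O(N)$. Each component has log-Sobolev constant $C/N$ (Meckes, 2019). Thus
$$0\le G_\alpha(\beta)\le C\alpha\beta^2/(1-\beta)^2.\tag{11}$$
Together with convexity, this shows that the right derivative of $G_\alpha(\beta)$ in $\alpha$ is positive wherever $G_\alpha(\beta)>0$.

The mean square error of a standardized log-concave variable at signal-to-noise ratio $s$ is $1-s+O(s^2)$ (Guo et al., 2011). Hence $d(q)=O(q^3)$. Taking $q$ to be a large multiple of $\beta$ shows that $c(\beta)/\beta^2\to\infty$ as $\beta\to0$. This holds uniformly over the noise laws $g_q$, since their functions $d$ are bounded by that of $g$.

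So on any bounded range of $\alpha$ there is $\beta_0>0$ with $G_\alpha(\beta)<c(\beta)$ for $0<\beta\le\beta_0$. For noise $g_q$ we have $\bar\beta\le q$. For $q$ near $q_0$ it follows that $F=\max(0,\Psi)$, where
$$\Psi(\alpha,q)=\max_{\beta_0\le\beta\le(1+q_0)/2}\{G_\alpha(\beta)-c(\beta)\}$$
is continuous. By (11), $\Psi<0$ for small $\alpha$, so $\alpha_c>0$.

*The kink.* At any zero of $\Psi$, a maximizer satisfies $G_\alpha(\beta)=c(\beta)>0$. So $\Psi$ grows at a positive rate to the right of that zero. At $\alpha_c$ this proves the claim about the derivative. It also shows that $\Psi(\alpha,q_0)<0$ for $\alpha<\alpha_c$. ∎

By continuity, the last sentence has a consequence needed below. **If $\alpha<\alpha_c$, then $F(\alpha)=0$ also for the noise $g_{q_1}$, for some $q_1>q_0$.**

## Appendix G. Proof of Theorem 3

Rotating all data by a Haar matrix does not change the angle of an equivariant rule. After renaming $O\boldsymbol\mu$, the data become $\mathbf x_i=y_i\boldsymbol\mu+v_i$, where the $v_i$ are $f$-rows independent of $\boldsymbol\mu$. The Bayes rule in this model is equivariant, and $|\boldsymbol\mu|\to\mu$ in $L^2$. Therefore
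$$\rho_N^*=E|\hat{\boldsymbol\mu}|/\mu+o(1),\qquad\hat{\boldsymbol\mu}=E[\boldsymbol\mu\mid\text{data}].$$

**(a)** Let $K_N(q)$ and $\mathcal F_N(q)$ be the relative entropy and relative Fisher information of $(v_1,\dots,v_M)$ for noise $g_q$. De Bruijn's identity reads $K_N'=\mathcal F_N/(2q)$, and $\mathcal F_N$ is nondecreasing. By Theorem 1 and the end of Appendix F,
$$\mathcal F_N(q_0)\le\frac{2K_N(q_1)}{q_1-q_0}=o(N^2).$$
Let $p$ be the density of $(v_1,\dots,v_M)$. The score of the joint law with respect to $\boldsymbol\mu$ is
$$\mathbf s=-N\boldsymbol\mu/\mu^2-\sum_iy_i\nabla_i\log p.$$
Integration by parts gives $E[(\hat{\boldsymbol\mu}-\boldsymbol\mu)\cdot\mathbf s]=N$. Since the labels are independent signs, $E|\mathbf s|^2=N^2/\mu^2+MN+\mathcal F_N(q_0)$. By Cauchy–Schwarz,
$$E|\hat{\boldsymbol\mu}-\boldsymbol\mu|^2\ge\frac{\mu^2}{1+\alpha\mu^2}-o(1).$$
Thus $E|\hat{\boldsymbol\mu}|^2\le\mu^2\rho_c^2+o(1)$. The SVM attains this bound.

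**(b)** Let $j_0>0$ be the right derivative in Theorem 2. Split the sample into $k$ folds of nearly equal size, with $\alpha(1-1/k)>\alpha_c$. The differences $y_i\mathbf x_i-y_l\mathbf x_l=y_iv_i-y_lv_l$ are observable and independent of $\boldsymbol\mu$. For a fold $A$, let $\mathcal Q_A$ consist of the labels and within-fold differences of the other folds.

*Step 1: the other folds are informative.* List the rows outside $A$ fold by fold. Let $\kappa_n$ be $K$ of a new $f$-row given the labels and within-fold differences of the first $n$ rows. It is nondecreasing in $n$. We claim that, for $m=O(N)$,
$$\sum_{n<m}\kappa_n=K(v_1,\dots,v_m)+o(N^2).\tag{12}$$

Apply the orthogonal Helmert transformation to the $y_iv_i$ within each fold. It produces at most $k$ normalized fold sums, together with the contrasts
$$\sqrt{l/(l+1)}\,\big(y_iv_i-\text{mean of the previous }l\text{ signed rows of the fold}\big).$$
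Use the chain rule with the contrasts first. By (6) and Assumption 2, the contrast of row $n+1$ contributes $\kappa_n+O(N/\sqrt l)$. Each fold sum has an independent Gaussian component, so it contributes $O(N)$. This proves (12).

Theorems 1 and 2, with the monotonicity of $\kappa_n$, now give $K(v\mid\mathcal Q_A)\ge(j_0-o(1))N$.

*Step 2: a correction.* By (4), we can fix $\eta>0$, depending only on $f$, such that the law $p_A$ of $v+\sqrt\eta z$ given $\mathcal Q_A$ has expected relative entropy at least $j_0N/2$ from $N(0,(1+\eta)I)$. Put
$$\psi_A(x)=\nabla\log p_A(x)+\frac x{1+\eta},\qquad\phi_A(x)=E_z\psi_A\big(x+\sqrt{\eta-\mu^2/N}\,z\big),$$
and $\mathcal E_A=E|\psi_A(v+\sqrt\eta z)|^2$. The log-Sobolev inequality gives $(1+\eta)\mathcal E_A\ge j_0N$. For $i\in A$, integration by parts and Bessel's inequality give
$$E[\phi_A(\mathbf x_i)\cdot v_i-\operatorname{div}\phi_A(\mathbf x_i)]=(1+\eta)\mathcal E_A,\qquad E|\phi_A(\mathbf x_i)|^2+E|\nabla\phi_A(\mathbf x_i)|^2\le C\mathcal E_A.$$

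Let $a=M\mu^2/N$ and $\mathcal E=\sum_A|A|\mathcal E_A$. Define the best linear estimate and its correction by
$$\hat{\boldsymbol\mu}_0=\frac a{(1+a)M}\sum_iy_i\mathbf x_i,\qquad\mathbf t=\sum_A\sum_{i\in A}y_i\phi_A(\mathbf x_i).$$
For $i\in A$ and $l\ne i$, the symmetry $(y_i,\boldsymbol\mu)\mapsto(-y_i,-\boldsymbol\mu)$ gives $E[y_i\phi_A(\mathbf x_i)\cdot y_lv_l]=0$. Integrating by parts in $\boldsymbol\mu$, we obtain
$$E[\mathbf t\cdot(\hat{\boldsymbol\mu}_0-\boldsymbol\mu)]=\frac{\mu^2(1+\eta)}{N(1+a)}\,\mathcal E.\tag{13}$$

Next write $y_i\phi_A(\mathbf x_i)=y_i\phi_i^++\phi_i^-$, where $\phi_i^\pm=\frac12[\phi_A(v_i+\boldsymbol\mu)\pm\phi_A(v_i-\boldsymbol\mu)]$. The Poincaré inequality in $\boldsymbol\mu$ gives $E|\phi_i^-|^2\le C\mathcal E_A/N$.

The terms $y_i\phi_i^+$ are orthogonal in $L^2$. Within a fold this follows from independence of the labels. Across folds it holds because reversing all labels of one fold changes none of the functions $\phi_A$. Hence $E|\mathbf t|^2\le C\mathcal E$, with $C$ independent of $k$ and of $\alpha\le\alpha_1$.

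*Step 3: the angle.* Since $\mathbf t$ is a function of the data, $\boldsymbol\mu$ may be replaced by $\hat{\boldsymbol\mu}$ in (13). Cauchy–Schwarz gives
$$E|\hat{\boldsymbol\mu}-\hat{\boldsymbol\mu}_0|^2\ge\mathcal E/(CN^2)\ge\delta_0$$
for large $N$, where $\delta_0>0$ depends only on $f$, $\mu$ and $\alpha_1$.

By the law of large numbers, $|\hat{\boldsymbol\mu}_0|^2$ and $\boldsymbol\mu\cdot\hat{\boldsymbol\mu}_0$ tend to $\mu^2\rho_c^2$ in $L^1$. The same therefore holds for $\hat{\boldsymbol\mu}\cdot\hat{\boldsymbol\mu}_0$. So, up to errors that vanish in $L^1$,
$$|\hat{\boldsymbol\mu}|^2=\mu^2\rho_c^2+|\hat{\boldsymbol\mu}-\hat{\boldsymbol\mu}_0|^2\qquad\text{and}\qquad|\hat{\boldsymbol\mu}|^2\le\mu^2.$$
It follows that $E|\hat{\boldsymbol\mu}|\ge\mu\rho_c+\delta_0/(2\mu)-o(1)$. ∎
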